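# Optimal Robust Upper Bounds for Asian Options under Variance Budgets

Claude

*Autonomous unpublished manuscript*

## Abstract

No-regret learning converts a bound on the realized variance of a stock into model-free bounds on option prices. The known bounds of this kind for Asian options are not optimal. In this paper, we find the optimal one. Suppose that, between consecutive fixing dates, the squared simple returns sum to at most a given budget, and each absolute return is at most a given cap below one. For every call or put on a weighted sum of the fixings, we compute the least superhedging cost that is valid for any number of trading rounds. It is given by a recursion in one variable, each step of which requires a scalar root and an integral. We give a strategy that attains this cost and price processes that show it cannot be reduced. We also prove a closed-form lower bound for European calls under a floor on the sum of squared log returns, which is asymptotically optimal as the floor tends to zero.

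## Introduction

An Asian option is a contract whose payoff depends on the average price of an asset over a set of fixing dates. An average price call pays the excess of the average over a strike. An average strike call pays the excess of the final price over the average. Averaging damps price fluctuations, so these contracts are typically cheaper than European options. Their valuation is harder, even in the model of Black and Scholes (1973).

Robust pricing replaces a stochastic model with a set of possible price paths. DeMarzo, Kremer, and Mansour (2006) allow every path whose squared returns sum to at most $Q$ and whose absolute returns are at most $M$. They bound the price of a European call by means of a no-regret algorithm. Gofer and Mansour (2011) treat average strike options in the same model. Xue, Du, and Xu (2023) obtain a closed-form bound for those options from a budget on squared log returns alone. They close with two questions: what is the optimal robust upper bound, and what lower bounds hold? We answer the first for Asian options under budgets on simple returns, and we give an asymptotically sharp answer to the second for European calls.

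**Averaging and Learning.** The regret argument asks a portfolio to track the better of two reference strategies. For Asian options it loses in two places. First, a general-purpose learning rule is not the optimal hedge. Second, one budget for the whole life of the option lets the adversary spend all the variance when the option is most exposed, and then averaging earns almost no discount (Theorems 8 and 9). To capture the discount, each averaging period needs its own budget. The hedger must then deliver, at the end of each period, the cost of hedging all later periods. This target has no simple formula, so the one-period game has to be solved for a whole class of targets that the game itself preserves.

**Contributions.** We make three contributions. First, we identify such a class: the claims whose value in shares has a unimodal second derivative with respect to the ratio of strike to stock price. We solve the game with budget $Q$ and cap $M<1$ for these claims, and we show that its value lies in the class again (Theorem 1).

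Second, we obtain the optimal robust upper bound for every arithmetic Asian option, with arbitrary real weights, any strike, and any schedule of budgets and of caps below one (Theorem 6). This is our main result. Throughout, *optimal* means smallest among the bounds that hold for every number of trading rounds. We deduce the optimal average strike bound in the model of Gofer and Mansour (2011). In the log-return model of Xue et al. (2023), with budget $q^2$, we locate the optimum within a factor $1+O(q^2)$.

Third, we prove a lower bound for European calls at all strikes, assuming a floor on the sum of squared log returns and no cap. It is asymptotically optimal for small floors (Theorem 10).

**Related Literature.** DeMarzo et al. (2006, 2016) also study the optimal bound for a European call as a dynamic program. Abernethy, Frongillo, and Wibisono (2012) and Abernethy et al. (2013) show that minimax European prices converge to Black-Scholes prices under per-round variance constraints. Mykland (2000) treats variance budgets for continuous paths. Stebegg (2014) and Cox and Källblad (2017) bound Asian options using different information, namely quoted European prices.

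The closest mathematical work is by Stolyarov et al. (2021). They maximize $\mathbb E f(\varphi_\infty)$ over real martingales with bounded square function, for $f''$ monotone or unimodal. This is the additive counterpart of one period without a cap. Our operator $T_a$ is a multiplicative version of their solution, and equation (1) is the cup equation of Ivanisvili et al. (2016). What we add is the invariance of the class, an exchange inequality that handles caps, and the resulting solution of a path-dependent problem with many periods.

The reduction of an Asian option to one state variable is classical (Rogers and Shi 1995; Andreasen 1998). So is the method of counting sign changes (Karlin and Novikoff 1963). Models with a single jump are also extremal for variance swaps (Hobson and Klimmek 2012). Gofer and Mansour (2012) derive a lower bound for at-the-money calls from regret. Our lower bound adapts the special function that Cox (1982) found for the martingale square function.

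## The Drift-and-Jump Trading Strategy

The market has a stock and a bond of constant price one. Trading is frictionless and short sales are allowed. A *period* consists of finitely many rounds, and in round $i$ the stock price is multiplied by $1+r_i$. Given $Q\ge0$ and $0<M<1$, a path is *$(Q,M)$-admissible* if
$$\sum_i r_i^2\le Q\qquad\text{and}\qquad |r_i|\le M\ \text{ for all } i .$$
If $Q\le M^2$, the cap is redundant and a single jump may use the whole budget.

This section treats one period and a claim that pays $S\,g(K/S)$ at its end, where $S$ is the stock price and $K$ is a real constant. The state is $z=K/S$. Put $\hat r=r/(1+r)$ and
$$\sigma_rV(z)=V\Big(\frac z{1+r}\Big),\qquad \tau_rV(z)=V(z)-\hat r\,zV'(z).$$
An investor with capital $S\,V(z)$ who holds $V(z)-zV'(z)$ shares has, after a return $r$, the value of $\tau_rV(z)$ shares. Note that $\tau_r$ is affine in $\hat r$, and that $\hat r$ increases with $r$.

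Let $\mathcal U$ be the class of functions $g:\mathbb R\to\mathbb R$ of either of the following two kinds. We call $\mu$ a *mode* of $g$.

- $g(z)$ is $(\mu-z)^+$ plus an affine function.
- $g\in C^2$, and $g''\ge0$ is nondecreasing on $(-\infty,\mu]$ and nonincreasing on $[\mu,\infty)$.

This class is invariant under translations and under $z\mapsto-z$.

Fix $g\in\mathcal U$ and $0<a<1$. If $\mu>0$, a *center* is a number $k>0$ such that the window $I=[\frac k{1+a},\frac k{1-a}]$ contains $\mu$ and
$$\int_I\Big(y-\frac k{1-a^2}\Big)\,g''(dy)=0.\tag{1}$$
Here $k/(1-a^2)$ is the midpoint of $I$. For the first kind of $g$, take $k=(1-a^2)\mu$. For the second kind, the integral is continuous in $k$, nonnegative at $k=(1-a)\mu$ and nonpositive at $k=(1+a)\mu$, so a center exists. If $\mu\le0$, the center is $k=0$.

On $(0,\infty)$, let $V=T_ag$ be the $C^1$ solution, bounded near zero, of
$$\tau_aV=\sigma_ag\ \text{ for }z\le k,\qquad \tau_{-a}V=\sigma_{-a}g\ \text{ for }z\ge k.\tag{2}$$
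To write it out, let $p=a$ if $z\le k$, let $p=-a$ if $z>k$, and put $\beta=1+1/p$. Then
$$T_ag(z)=\Big(\frac zk\Big)^{\beta}\Big[\frac{1+a}2\,g\Big(\frac k{1+a}\Big)+\frac{1-a}2\,g\Big(\frac k{1-a}\Big)\Big]+\beta\int_z^k\Big(\frac zy\Big)^{\beta}g\Big(\frac y{1+p}\Big)\frac{dy}y,\tag{3}$$
where the first term is omitted if $k=0$. For $z<0$, apply the same construction to $g(-\,\cdot)$ at the point $-z$. Set $T_ag(0)=g(0)$ and $T_0g=g$.

Formula (3) is an expected payoff. The state drifts toward $k$ while exposed to a return $p$ that throws it the other way. If it reaches $k$, the return is $\pm a$.

Write $Q=nM^2+a^2$, with $n$ a nonnegative integer and $0\le a<M$, and define
$$T_{Q,M}=T_a\,T_M^{\,n},\qquad \rho(Q,M)=(1-a^2)(1-M^2)^n .$$
For fixed $M$, every $\rho\in(0,1]$ equals $\rho(Q',M)$ for exactly one $Q'\ge 0$. We put $V_\rho=T_{Q',M}\,g$.

The *drift-and-jump strategy* starts with $\rho=\rho(Q,M)$. In each round it holds $V_\rho(z)-zV_\rho'(z)$ shares and keeps the rest of its capital in the bond. After a return $r$, it replaces $\rho$ by $\rho/(1-r^2)$. If $K=0$, it simply holds $g(0)$ shares. It does not need to know the number of rounds.

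**Theorem 1.** *Let $g\in\mathcal U$, $Q\ge0$ and $0<M<1$, and let $S_0$ be the initial stock price.*

1. *Each $T_a$ is independent of the choice of mode and center, and maps $\mathcal U$ into $\mathcal U$.*
2. *From the capital $S_0\,T_{Q,M}g(K/S_0)$, the drift-and-jump strategy ends with at least $S\,g(K/S)$ on every $(Q,M)$-admissible path.*
3. *For each $\delta>0$ there is a finite tree of $(Q,M)$-admissible paths, with probabilities that make $1/S$ a martingale, whose final price satisfies $\mathbb E\,g(K/S)\ge T_{Q,M}g(K/S_0)-\delta$.*

The proof takes four lemmas. Since $\sigma_r$ and $\tau_r$ commute with $z\mapsto-z$, it suffices to prove all inequalities for $z>0$.

### Payoffs with Monotone Curvature

Let $\mathcal C_+$ (respectively $\mathcal C_-$) be the class of functions on $(0,\infty)$ whose derivative is Lipschitz and convex (respectively concave). Below, $\epsilon$ denotes a sign.

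**Lemma 2.** *Let $\nu$ be a finite signed measure on $(0,\infty)$ with finite second moment that annihilates $1,y,y^2$. Suppose that $(0,\infty)$, traversed in the direction of increasing $\epsilon y$, splits into four consecutive intervals on which $\nu$ has the weak signs $(-,+,-,+)$. The intervals may be empty or single points. Then $\int F\,d\nu\ge0$ for all $F\in\mathcal C_\epsilon$.*

*Proof.* If the first or last interval is empty, some nonzero polynomial of degree at most two has the sign of $\nu$. Its integral vanishes, so $\nu$ is carried by at most two points and hence is zero.

Otherwise the three cut points satisfy $\epsilon\prod_i(y-y_i)\,\nu(dy)\ge0$. If $F$ is smooth, let $P$ be its quadratic interpolant at these points, counted with multiplicity. Then $F(y)-P(y)=\frac16F'''(\zeta_y)\prod_i(y-y_i)$ for some $\zeta_y$, and $\epsilon F'''\ge0$. Hence $\int F\,d\nu=\int(F-P)\,d\nu\ge0$. For general $F$, average its dilations against a smooth density concentrated near one and use dominated convergence. $\square$

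Let $\xi$ be a standard exponential variable. For $|p|<1$ define
$$X_p=\frac{e^{\hat p\,\xi}}{1+p},\qquad D_pF(z)=\mathbb E\,F(zX_p).$$
The operators $D_p$ preserve $\mathcal C_+$ and $\mathcal C_-$, and they commute with each other and with $\sigma_r$ and $\tau_r$. Direct integration, and integration by parts in $\xi$, give
$$\mathbb EX_p=1,\qquad \mathbb EX_p^2=\frac1{1-p^2},\qquad \tau_pD_p=\sigma_p .\tag{4}$$
In particular, $D_p$ and $D_{-p}$ agree on quadratics.

We need one more operator. Given $0<a\le|r|<1$, let $a'=a\operatorname{sgn}r$. There is an $\omega\ge1$ such that $\tau_r=\omega\tau_{a'}+(1-\omega)\tau_{-a'}$. Put
$$\chi_r=\omega\sigma_{a'}+(1-\omega)\sigma_{-a'} .$$
Thus $\chi_r$ extrapolates a chord, in the way that $\tau_r$ extrapolates a tangent.

A return $r$ can use up budget in two ways, and in each we let $c\ge0$ describe what remains:
$$|r|\le a,\quad 0<a<1,\qquad (1-c^2)(1-r^2)=1-a^2;\tag{5}$$
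$$0<a\le|r|\le b<1,\qquad (1-c^2)(1-r^2)=(1-a^2)(1-b^2).\tag{6}$$
Under (5) we have $c\le a$. Under (6) we have $a\le c\le b$.

**Lemma 3.** *Let $F\in\mathcal C_\epsilon$.*

(a) *Under (5), $\sigma_rD_{\epsilon c}F\le\tau_rD_{\epsilon a}F$.*

(b) *Under (6), if $\operatorname{sgn}r=\epsilon$, then $\sigma_rD_{\epsilon c}F\le\tau_rD_{\epsilon a}D_{\epsilon b}F$.*

(c) *Under (6), if $\operatorname{sgn}r=-\epsilon$, then $\sigma_rD_{\epsilon c}F\le\chi_rD_{\epsilon b}F$.*

*Proof.* All three are equalities for affine $F$. On the function $y^2$ we have $\tau_r=(1-r^2)\sigma_r$, and hence $\chi_r=\tau_r/(1-a^2)$. By (4), all three are equalities for $y^2$ as well. We write each side at $z$ as an integral of $F(zy)$ and check that the right measure minus the left measure has the signs required in Lemma 2.

Use the variable $s=\epsilon\ln y$ and the increasing functions
$$\ell(t)=\epsilon\ln(1+\epsilon t),\qquad m(t)=\frac t{1+\epsilon t}.$$
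For $t>0$, the operator $D_{\epsilon t}$ corresponds to an exponential density of scale $m(t)$ starting at $-\ell(t)$. For any $t$, the operator $\sigma_{\epsilon t}$ shifts by $-\ell(t)$, and $\tau_{\epsilon t}$ is affine in $m(t)$. So when $c>0$, each left measure is an exponential density of scale $m(c)$. The case $c=0$ of (a) follows by continuity.

(a) Write $r=\epsilon t$ and $\theta=m(t)/m(a)\le1$. By (4),
$$\tau_rD_{\epsilon a}=\theta\sigma_{\epsilon a}+(1-\theta)D_{\epsilon a}.$$
This is an atom followed by a nonnegative multiple of an exponential density of scale $m(a)\ge m(c)$. On the half-line where both densities have started, the ratio of right to left is nondecreasing, so the difference has signs $(-,+)$. Before that half-line we see either a negative density and then the atom, or the atom and then a nonnegative density. Either fits the pattern $(-,+)$, whatever the sign of the atom.

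(b) Write $m(|r|)=\theta m(a)+(1-\theta)m(b)$ with $\theta\in[0,1]$. By (4),
$$\tau_rD_{\epsilon a}D_{\epsilon b}=\theta\sigma_{\epsilon a}D_{\epsilon b}+(1-\theta)\sigma_{\epsilon b}D_{\epsilon a}.$$
This is a mixture of two exponential densities with the same starting point. On the common half-line its ratio to the left density is convex, so the difference has signs $(+,-,+)$. Before that half-line the difference has a single sign.

(c) The right measure is nonpositive before $s_0=-\ell(-a)-\ell(b)$. After $s_0$ it is a multiple of an exponential density of scale $m(b)$, and the multiple is positive because the total mass is one. The left density starts at $-\ell(-|r|)-\ell(c)\ge s_0$ and has scale $m(c)\le m(b)$. The signs are therefore $(-,+)$ before it starts and $(-,+)$ afterwards. $\square$

### Payoffs with Unimodal Curvature

**Lemma 4.** *Let $g\in\mathcal U$ have mode $\mu$, let $0<a<1$, and let $k$ be a center.*

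(a) *There are a quadratic $P$ and nonnegative functions $A\in\mathcal C_-$ and $B\in\mathcal C_+$ such that, on $(0,\infty)$,*
$$g\le P-A-B,\qquad T_ag=D_a(P-A)-D_{-a}B .$$
*Moreover, $D_aA(z)=0$ for $z\ge k$, and $D_{-a}B(z)=0$ for $z\le k$.*

(b) *We have $T_ag\ge g$ and $T_ag\in\mathcal U$. If $\mu>0$, then $k$ is a mode of $T_ag$. If $\mu\le0$, then $T_ag$ has a nonpositive mode.*

(c) *If $g\le F_++F_-$ on $(0,\infty)$ with $F_\pm\in\mathcal C_\pm$, then $T_ag\le D_aF_++D_{-a}F_-$ there.*

*Proof.* (a) Suppose $\mu>0$. Let $\lambda=g''(I)/|I|$, and let $P$ be the quadratic with $P''=\lambda$ that is tangent to $g$ at the left end of $I$. By (1), $g''-\lambda$ is orthogonal on $I$ to all affine functions, so $P$ is also tangent at the right end.

We claim that $g''\le\lambda$ outside $I$ and that $g\le P$ on $I$. This is immediate for the first kind of $g$. For the second kind there are two possibilities. If $g''-\lambda$ vanishes on $I$, then $\lambda=\max g''$ because $\mu\in I$, and $g=P$ on $I$. Otherwise $g''-\lambda$ changes sign at least twice in $I$, so its signs there are $(-,+,-)$. Unimodality then gives $g''\le\lambda$ outside $I$. By tangency, $g-P$ is nonpositive on its two concave pieces in $I$, and hence also on the convex piece between them.

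If $\mu\le0$, let $P$ be the second-order Taylor polynomial of $g$ at $0+$. In both cases put
$$A=(P-g)\mathbf 1_{\{y\le k/(1+a)\}},\qquad B=(P-g)\mathbf 1_{\{y\ge k/(1-a)\}} .$$
These functions are nonnegative and lie in the stated classes, and $g\le P-A-B$. The vanishing statements follow from $X_a\ge1/(1+a)$ and $X_{-a}\le1/(1-a)$. Thus $D_a(P-A)-D_{-a}B$ equals
$$D_a(P-A)\ \text{ for }z\le k,\qquad D_{-a}(P-B)\ \text{ for }z\ge k.\tag{7}$$
By (4) it solves (2), so it is $T_ag$.

(b) Both $P-A$ and $P-B$ are convex majorants of $g$. Jensen's inequality in (7) gives $T_ag\ge g$.

For $p\ne0$ and $F\in\mathcal C_\pm$, the last identity in (4) shows that $D_pF$ is $C^2$. Its second derivative is $\mathbb E[X_p^2F''(zX_p)]$. Hence $T_ag$ is $C^2$ on $(0,\infty)$, and by (7) its second derivative is nondecreasing for $z\le k$ and nonincreasing for $z\ge k$. The same applies to the reflected half-line, and at least one of the two centers is zero.

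As $z\to0\pm$, the function $T_ag$ and its first two derivatives tend to $g(0)$, $g'(0\pm)$ and $g''(0\pm)/(1-a^2)$. The two halves therefore join to form a function of the second kind, with the stated mode. The only exception is a kink of $g$ at zero, and then $T_ag=g$.

(c) Let $w=D_aF_++D_{-a}F_-$ and $d=w-T_ag$. Lemma 3(a) with $r=\pm a$ gives $\tau_{\pm a}w\ge\sigma_{\pm a}g$. By (2), $\tau_ad\ge0$ for $z\le k$ and $\tau_{-a}d\ge0$ for $z\ge k$. If $k>0$, it follows that
$$d(k)=\tfrac{1+a}2\,\tau_ad(k)+\tfrac{1-a}2\,\tau_{-a}d(k)\ge0 .$$
With $p$ and $\beta$ as in (3), we have $(z^{-\beta}d)'=-\beta z^{-\beta-1}\tau_pd$, and $\beta$ has the sign of $p$. So $z^{-\beta}d$ does not decrease as $z$ moves away from $k$ on either side, and $d\ge0$. If $k=0$, the same argument applies because $z^{-\beta}d\to0$ as $z\to0$. $\square$

The next lemma is the heart of the proof. Its second part shows that the adversary gains nothing by making a large jump ahead of a small one, or by replacing the two with jumps of intermediate size.

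**Lemma 5.** *Let $g\in\mathcal U$. Under (5), $\sigma_rT_cg\le\tau_rT_ag$. Under (6), $\sigma_rT_cg\le\tau_rT_aT_bg$.*

*Proof.* Assume (5), and take $P,A,B$ from Lemma 4 for the parameter $a$. Lemmas 4(c) and 3(a) give
$$\sigma_rT_cg\le\sigma_r\big[D_c(P-A)-D_{-c}B\big]\le\tau_r\big[D_a(P-A)-D_{-a}B\big]=\tau_rT_ag .$$

Now assume (6). Take $P,A,B$ and the center $k_b$ for the parameter $b$. Put $h=T_bg$ and $V=T_ah$. By Lemma 4(b), the center $k$ that defines $V$ can be chosen so that
$$\frac k{1+a}\le k_b\le\frac k{1-a}.\tag{8}$$
By Lemma 4(c), $T_cg\le W:=D_c(P-A)-D_{-c}B$. It suffices to prove $\sigma_rW(z)\le\tau_rV(z)$. Suppose first that $r>0$.

*Case 1: $z\le k$.* Let $F=P-A\in\mathcal C_+$. Then $D_bF\ge h$, with equality on $(0,k_b]$. By Lemma 4(c), $V^*:=D_aD_bF\ge V$. By (2), (4) and (8),
$$\tau_aV(z)=\sigma_ah(z)=\tau_aV^*(z).$$
Since $\tau_r=\theta\tau_a+(1-\theta)\,\mathrm{id}$ for some $\theta\ge1$, we get $\tau_rV(z)\ge\tau_rV^*(z)$. Lemma 3(b) gives $\tau_rV^*\ge\sigma_rD_cF\ge\sigma_rW$.

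*Case 2: $z\ge k$.* Here $\tau_{-a}V(z)=\sigma_{-a}h(z)$ by (2), and $\tau_aV\ge\sigma_ah$ by the first part of the lemma. Hence $\tau_rV(z)\ge\chi_rh(z)$. Write
$$h=D_{-b}(P-B)-D_bA,\qquad W=D_{-c}(P-B)-D_cA .$$
Lemma 3(c), applied to $P-B\in\mathcal C_-$, handles the first terms. It remains to prove
$$\chi_rD_bA(z)\le\sigma_rD_cA(z).\tag{9}$$

Let $Y=D_aD_bA\in\mathcal C_-$. It vanishes on $[(1+a)k_b,\infty)$, and by (8) this set contains $z_1=z(1+a)/(1-a)$. Since $-Y'$ is convex and vanishes at $z_1$, the trapezoid rule gives
$$Y(z)=\int_z^{z_1}(-Y')\le-\frac{z_1-z}2\,Y'(z)=-\frac a{1-a}\,zY'(z).$$
This says that $\tau_{-a}Y(z)\le0$. Now apply Lemma 3(b) to $-A\in\mathcal C_+$. At the point $z$,
$$\sigma_rD_cA\ge\tau_rY=\omega\,\sigma_aD_bA+(1-\omega)\,\tau_{-a}Y\ge\omega\,\sigma_aD_bA .$$
The last expression equals $\chi_rD_bA(z)$, because $z/(1-a)\ge k_b$ implies $\sigma_{-a}D_bA(z)=0$. This proves (9).

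For $r<0$, interchange $A$ with $B$, the classes $\mathcal C_+$ with $\mathcal C_-$, and the two sides of $k$. Also reverse the signs of the subscripts $a,b,c$ in $D$, $\sigma$ and $\tau$. Only the trapezoid step has to be recomputed. Now $z\le k$, and $Y=D_{-a}D_{-b}B$ vanishes on $(0,(1-a)k_b]$, which contains $z_1=z(1-a)/(1+a)$. Since $Y'$ is convex, $Y(z)\le\frac{z-z_1}2Y'(z)=\frac a{1+a}zY'(z)$. This is the required inequality $\tau_aY(z)\le0$. $\square$

*Proof of Theorem 1.* Part 1. Lemma 4(b) gives invariance of $\mathcal U$. Given two choices of mode and center, apply Lemma 4(c) for one choice to the decomposition in Lemma 4(a) for the other. Each version of $T_ag$ is then at most the other.

Part 2. Let $Q=nM^2+a^2$. On an admissible path, the vector $(r_i^2)$ is weakly majorized by $(M^2,\dots,M^2,a^2,0,\dots)$, with $n$ entries $M^2$. Since $-\ln(1-x)$ is convex and increasing, $\prod_i(1-r_i^2)\ge\rho(Q,M)$. So the variable $\rho$ never exceeds one.

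We claim that in every round
$$\sigma_rV_{\rho/(1-r^2)}\le\tau_rV_\rho .\tag{10}$$
If $\rho=1$, then $r=0$ and there is nothing to prove. Otherwise write $\rho=(1-\alpha^2)(1-M^2)^l$ with $0<\alpha\le M$, so that $V_\rho=T_\alpha T_M^{\,l}g$. If $|r|\le\alpha$, apply the first part of Lemma 5 to $T_M^{\,l}g$. If $|r|>\alpha$, then $l\ge1$, and the second part applies to $T_M^{\,l-1}g$ with $b=M$.

By (10) and induction, the capital is always at least $S\,V_\rho(K/S)$. Finally, $V_\rho\ge g$ by Lemma 4(b).

Part 3. We first approximate a single $T_ag(z)$ by a tree on which $\sum r_i^2\le a^2$. No move is needed if $z=0$ or $a=0$, so let $z>0$ and $a>0$. Suppose that $k>0$, take $p$ as in (3), and fix $0<\kappa<1$.

If $z\ne k$, define $\eta$ by $(1+\eta)^L=z/k$. In each of at most $L$ rounds the return is either $\eta$ or $\kappa p$, and the return $\kappa p$ ends the tree. These returns have opposite signs, so unique probabilities make $1/S$ a martingale. The probability of $\kappa p$ is
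$$\frac{\ln(k/z)}{L}\Big(1+\frac1{\kappa p}\Big)+O(L^{-2}).$$
When the state is at $k$, a final round has returns $\pm\kappa a$ with probabilities $(1\pm\kappa a)/2$.

For large $L$, every path has $\sum r_i^2\le\kappa^2a^2+L\eta^2\le a^2$. Let $L\to\infty$ and then $\kappa\to1$. The probability of drifting as far as the level $y$ tends to $(z/y)^\beta$, so the expected payoff tends to (3). If $k=0$, use a small positive target in place of $k$ and let it tend to zero.

Now use such a tree for $T_a$ applied to $T_M^{\,n}g$. Attach to each leaf a tree for $T_M$ applied to $T_M^{\,n-1}g$, and continue in this way. The resulting tree is finite and admissible, and its error is at most the sum of $n+1$ arbitrarily small errors. $\square$

## The Robust Pricing of Asian Options

Consider $J$ periods, and let $S_j$ be the stock price at the fixing date that ends period $j$. Each period has $N$ rounds, and the path in period $j$ is $(Q_j,M_j)$-admissible. The option pays
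$$H=\Big(\sum_{j=1}^Jw_jS_j-K\Big)^+,$$
where $w_1,\dots,w_J$ and $K$ are real numbers. This covers European, forward start, average price and average strike calls and puts. A deterministic interest rate only changes the weights and the strike, provided returns refer to the discounted price.

Let $U_N$ be the infimum of the initial capitals from which a self-financing strategy ends with at least $H$ on every admissible path. A higher option price admits an arbitrage. Zero returns are allowed, so $U_N$ is nondecreasing in $N$. The optimal robust upper bound is $U=\sup_NU_N$.

### Optimal Robust Upper Bounds for Asian Options

**Theorem 6.** *Let $Q_j\ge0$ and $0<M_j<1$ for all $j$. Define*
$$u_J(z)=(-z)^+,\qquad u_{j-1}=T_{Q_j,M_j}\big[u_j(\cdot-w_j)\big]\quad(j=J,\dots,1).$$
*Then, for all real weights and every real strike,*
$$U=S_0\,u_0(K/S_0).$$
*From this capital, running the drift-and-jump strategy in each period superhedges $H$ for every $N$.*

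*Proof.* The class $\mathcal U$ contains $u_J$. It is invariant under translations and, by Theorem 1, under each $T_{Q_j,M_j}$. Hence the recursion is well defined, and $g_j=u_j(\cdot-w_j)$ belongs to $\mathcal U$.

Let $K_j=K-\sum_{i=1}^{j}w_iS_i$. Then $H=S_J\,u_J(K_J/S_J)$, and
$$S_j\,u_j(K_j/S_j)=S_j\,g_j(K_{j-1}/S_j).$$
The number $K_{j-1}$ is known when period $j$ begins. By part 2 of Theorem 1, the right side can be delivered from the capital $S_{j-1}u_{j-1}(K_{j-1}/S_{j-1})$. Backward induction gives $U_N\le S_0u_0(K/S_0)$ for all $N$.

For the converse, concatenate the trees of part 3 of Theorem 1, using $g_j$ and $K_{j-1}$ at each node where period $j$ begins. Pad with zero returns so that all periods have the same number $N$ of rounds. On the resulting tree,
$$\mathbb E[H/S_J]\ge u_0(K/S_0)-J\delta .$$
Since $1/S$ is a martingale, so is the value in shares of any self-financing portfolio. Therefore $U_N\ge S_0\,\mathbb E[H/S_J]$. Letting $\delta\to0$ completes the proof. $\square$

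When the caps are redundant, each period takes one application of (1) and (3), and the limiting worst case has one jump per period. The recursion also yields a bound in closed form.

**Corollary 7.** *In the setting of Theorem 6, let $\rho_j=\rho(Q_j,M_j)$, $x_j=K/S_0-\sum_{i=1}^{j}w_i$, and*
$$v=\sum_{j=1}^Jx_{j-1}^2\,\frac{1-\rho_j}{\rho_j\rho_{j+1}\cdots\rho_J}.$$
*Then $U\le\frac{S_0}2\big(\sqrt{x_J^2+v}-x_J\big)$.*

*Proof.* For $\lambda>0$ we have $u_J(z)\le(z-\lambda)^2/(4\lambda)$. By Lemma 4(c) and (4), a quadratic majorant of $g$ becomes a majorant of $T_{Q_j,M_j}g$ when its leading coefficient is divided by $\rho_j$. Iterating gives
$$u_0(x_0)\le\frac{(x_J-\lambda)^2+v}{4\lambda}.$$
Take the infimum over $\lambda$. $\square$

The average strike call pays $(S_J-\bar S)^+$, where $\bar S=\frac1{J+1}\sum_{j=0}^JS_j$. For this option $x_{j-1}=j/(J+1)$ for $1\le j\le J$, and $x_J=0$. If a small total budget $Q$ is spread evenly over many periods, the bound is about $\frac{S_0}2\sqrt{Q/3}$. The familiar discount $1/\sqrt3$ for averaging thus survives adversarial jumps.

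Theorem 6 also brackets the optimum for budgets on the log returns $\pi_i=\ln(1+r_i)$. For $q<\ln2$, the condition $\sum\pi_i^2\le q^2$ follows from $\sum r_i^2\le(1-e^{-q})^2$ and implies $\sum r_i^2\le(e^q-1)^2$.

### Comparison with (Gofer and Mansour 2011)

In this model every trading date is a fixing date, and the whole path is $(Q,M)$-admissible. Gofer and Mansour give a bound for the average strike call that holds for every $J$, provided $M$ is below $1-\sqrt2/2$. For small $Q$ it is at best about $2S_0\sqrt{Q\ln2}$. We determine the best bound of this type.

**Theorem 8.** *Let $0<M<1$ and $g(z)=(1-z)^+$, and put $\gamma=T_{Q,M}g(1)$. In this model, the supremum over $J$ of the superhedging cost of the average strike call is $\gamma S_0$. Moreover, $\gamma\le\frac12\sqrt{1/\rho(Q,M)-1}$.*

*Proof.* Convexity gives
$$(S_J-\bar S)^+\le\frac1{J+1}\sum_{j=0}^{J-1}(S_J-S_j)^+ .\tag{11}$$
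To superhedge $(S_J-S_j)^+$, hold $\gamma$ shares until date $j$ and then apply Theorem 1 with $K=S_j$. So the cost is at most $\gamma S_0$.

Conversely, fix a tree from part 3 of Theorem 1 with $K=S_0$. Keep the price constant until the last rounds, and then run the tree. As $J\to\infty$, $\bar S\to S_0$ at each of its finitely many leaves. The martingale argument of Theorem 6 shows that the supremum is at least $(\gamma-\delta)S_0$. The last claim is Corollary 7 for one period. $\square$

For small $Q$, the optimal bound is therefore less than a third of the earlier one.

### Comparison with (Xue, Du, and Xu 2023)

Here the only assumption is that $\sum_i\pi_i^2\le q^2$ over the whole life of the option. Xue et al. bound the average strike call by $S_0(e^{q\sqrt{(\ln2)/2}}-1)$, which exceeds $0.588\,qS_0$.

**Theorem 9.** *Let $q>0$. In this model, with any number of rounds between fixings, the superhedging cost $U^{\log}$ of the average strike call satisfies*
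$$\frac J{J+1}\,S_0\tanh\frac q2\ \le\ U^{\log}\ \le\ \frac J{J+1}\,S_0\sqrt{1-e^{-q^2/4}} .$$

*Proof.* For the lower bound, use the two paths on which only the last log return is nonzero and equals $\pm q$. The left side is the replication cost on this tree.

For the upper bound, let $R=S_J/S_j$. Let $\Pi$ be the final value of one dollar invested at date $j$ and rebalanced equally between stock and bond in every round. With $\kappa=e^{-q^2/8}$,
$$\Pi=\sqrt R\,\prod_i\cosh(\pi_i/2)\le\sqrt R/\kappa .$$
Put $\lambda=\sqrt{(1-\kappa)/(1+\kappa)}<1$. Then
$$|R-1|\le\frac{(\sqrt R-1)^2}{2\lambda}+\frac{\lambda(\sqrt R+1)^2}2\le\frac{R+1-2\kappa\Pi}{2\lambda}+\frac{\lambda(R+1+2\kappa\Pi)}2 .$$
The right side is a portfolio that costs $2\sqrt{1-\kappa^2}$ at date $j$. Since $(R-1)^+=\frac12(|R-1|+R-1)$, the claim $(S_J-S_j)^+$ can be superhedged from $\sqrt{1-\kappa^2}$ shares. Now apply (11). $\square$

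Our upper bound is below $qS_0/2$, so it is tighter than theirs for every $q>0$. The ratio of our two bounds is $1+q^2/48+O(q^4)$ as $q\to0$. A substantially lower price therefore requires more information about the path, such as the per-period budgets of Theorem 6.

## Extension to Lower Bounds

A lower bound above the intrinsic value requires the stock to move. We now assume that $\sum_i\pi_i^2\ge q^2$ for some $q>0$, and we impose no other restriction. Following Cox (1982), let
$$\psi(y)=e^{(y^2-1)/2}\ \text{ for }|y|\le1,\qquad \psi(y)=|y|\ \text{ for }|y|>1 .$$

**Theorem 10.** *Under this floor, with $a=\tanh(q/2)$, every arbitrage-free price $C$ of a European call with strike $K>0$ satisfies*
$$C\ge\frac{S_0-K}2+a\sqrt{S_0K}\;\psi\Big(\frac{S_0-K}{2a\sqrt{S_0K}}\Big).$$
*If $K=S_0(1-y_0q)$ with $|y_0|<1$ fixed, then as $q\to0$ this is within a factor $1+o(1)$ of the best lower bound that holds for every number of rounds.*

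*Proof.* Scale so that $K=1$. By put-call parity, it suffices to start from $\Lambda=a\sqrt S\,\psi(y)$, where $y=(S-1)/(2a\sqrt S)$, and to end with at most $|S-1|/2$. Once the capital is at most the current value of $|S-1|/2$, a static position $\pm(S-1)/2$ achieves this. That covers $|y|\ge1$, so let $|y|<1$.

Put $c=(S+1)/(2\sqrt S)\ge1$. For the next log return $\pi$, put $t=\tanh(\pi/2)$ and $\theta=t/a$, so that $S'=S(1+t)/(1-t)$. We trade so that $\Lambda$ becomes $\Lambda(1+cy\theta)/(1-t)$. This is possible because that expression is affine in $S'$ and equals $\Lambda$ at $S'=S$. We use the identities
$$\frac{S'-1}2=\frac{a\sqrt S\,(y+c\theta)}{1-t},\qquad (y+c\theta)^2-(1+cy\theta)^2=(1-y^2)(c^2\theta^2-1).\tag{12}$$
If $|\theta|\ge1$, these and $\psi(y)\le1$ show that the new capital is at most $|S'-1|/2$.

If $|\theta|<1$, define $a'>0$ by $(1-a'^2)(1-t^2)=1-a^2$. Then
$$a'\sqrt{S'}=\frac{a\sqrt S\sqrt{1-\theta^2}}{1-t},\qquad y'=\frac{y+c\theta}{\sqrt{1-\theta^2}} .$$
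With $u=(1+cy\theta)/\sqrt{1-\theta^2}$, the new capital is at most the new value of $\Lambda$ provided $u\,\psi(y)\le\psi(y')$. By (12) and $c\ge1$,
$$u^2\le y'^2+1-y^2 .\tag{13}$$
If $|y'|\le1$, this gives $u\le e^{(u^2-1)/2}\le\psi(y')/\psi(y)$. If $|y'|>1$, it gives $u^2\le y'^2(2-y^2)\le y'^2e^{1-y^2}$, which is again the required inequality.

The static position is always reached. Otherwise $a'$ would stay positive to the end, so that $\prod_i\cosh(\pi_i/2)<\cosh(q/2)$. This contradicts the floor, because $\cosh x\cosh x'\ge\cosh\sqrt{x^2+x'^2}$.

For sharpness, we build an additive martingale that attains equality in (13) with $c=1$. Start from $(x,s)=(y_0,1)$ and fix $u=\sqrt{1+(1-y_0^2)/L}$. With $y=x/s$, the equation $1+y\theta=u\sqrt{1-\theta^2}$ has one root of each sign. Choose between them with mean zero and move to $(x+s\theta,\,s\sqrt{1-\theta^2})$. Each step adds $u^2-1$ to $y^2$ and divides $\mathbb Es$ by $u$. After $L$ steps $|x|=s$, and we finish with a fair step $\pm s$.

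The squared increments sum to one, and $\mathbb E|x|=u^{-L}$, which tends to $\psi(y_0)$ as $L\to\infty$. For fixed $L$ and $\delta>0$, the martingale $S=S_0[1+(1+\delta)q(x-y_0)]$ is positive and satisfies the floor when $q$ is small. No valid lower bound exceeds its expected call payoff. Divide that payoff by $qS_0$, and let $q\to0$, then $\delta\to0$, then $L\to\infty$. The limit is $(y_0+\psi(y_0))/2>0$, which is also the limit of the stated bound divided by $qS_0$. $\square$

At the money, the bound is $e^{-1/2}S_0\tanh(q/2)$, or about $0.303\,qS_0$ for small $q$. The Black-Scholes price is about $0.399\,qS_0$.

## Numerical Illustrations

Table 1 evaluates the closed forms for a one-year average strike call with monthly fixings, so that $J=12$, and with $S_0=100$. The first two columns of bounds assume only a total budget $\sigma^2$ on squared log returns. The last column assumes a budget $\sigma^2/12$ on squared simple returns in each month, with no further cap. The exact value of Theorem 6 is at most the entry shown there.

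| $\sigma$ | Xue et al. (2023), their Theorem 6 | Optimum, total budget (Theorem 9) | Monthly budgets (Corollary 7) |
|---|---|---|---|
| 0.15 | 9.23 | between 6.91 and 6.92 | 4.27 |
| 0.30 | 19.32 | between 13.74 and 13.77 | 8.61 |
| 0.45 | 30.33 | between 20.42 and 20.51 | 13.15 |

Table 1: Upper bounds for the average strike call.

Better hedging lowers the earlier bound by a quarter to a third under the same assumption. Monthly budgets lower it by more than a third again.

## Conclusions

We have determined the optimal robust upper bound and an optimal hedge for all arithmetic Asian options, under per-period budgets on squared simple returns and caps below one. The solution rests on one structural fact: unimodal curvature, in units of the stock, is preserved both by the hedging game and by the recording of a fixing.

Three questions remain open. Our bound is exact as a supremum over the number of rounds, and we do not compute $U_N$ for fixed $N$. For budgets on log returns we bracket the optimum without identifying it. Finally, our lower bound is only asymptotically sharp and covers only European calls, so the optimal lower bound for Asian options is still to be found.

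## References

- Abernethy, J.; Bartlett, P.; Frongillo, R.; and Wibisono, A. 2013. How to hedge an option against an adversary: Black-Scholes pricing is minimax optimal. *Advances in Neural Information Processing Systems*, 26: 2346–2354.
- Abernethy, J.; Frongillo, R. M.; and Wibisono, A. 2012. Minimax option pricing meets Black-Scholes in the limit. In *Proceedings of the 44th Annual ACM Symposium on Theory of Computing*, 1029–1040.
- Andreasen, J. 1998. The pricing of discretely sampled Asian and lookback options: A change of numeraire approach. *Journal of Computational Finance*, 2(1): 5–30.
- Black, F.; and Scholes, M. 1973. The pricing of options and corporate liabilities. *Journal of Political Economy*, 81(3): 637–654.
- Cox, A. M. G.; and Källblad, S. 2017. Model-independent bounds for Asian options: A dynamic programming approach. *SIAM Journal on Control and Optimization*, 55(6): 3409–3436.
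- Cox, D. C. 1982. The best constant in Burkholder's weak-$L^1$ inequality for the martingale square function. *Proceedings of the American Mathematical Society*, 85(3): 427–433.
- DeMarzo, P.; Kremer, I.; and Mansour, Y. 2006. Online trading algorithms and robust option pricing. In *Proceedings of the 38th Annual ACM Symposium on Theory of Computing*, 477–486.
- DeMarzo, P. M.; Kremer, I.; and Mansour, Y. 2016. Robust option pricing: Hannan and Blackwell meet Black and Scholes. *Journal of Economic Theory*, 163: 410–434.
- Gofer, E.; and Mansour, Y. 2011. Pricing exotic derivatives using regret minimization. In *International Symposium on Algorithmic Game Theory*, 266–277.
- Gofer, E.; and Mansour, Y. 2012. Lower bounds on individual sequence regret. In *International Conference on Algorithmic Learning Theory*.
- Hobson, D.; and Klimmek, M. 2012. Model-independent hedging strategies for variance swaps. *Finance and Stochastics*, 16(4): 611–649.
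- Ivanisvili, P.; Osipov, N.; Stolyarov, D.; Vasyunin, V.; and Zatitskiy, P. 2016. Bellman function for extremal problems in BMO. *Transactions of the American Mathematical Society*, 368(5): 3415–3468.
- Karlin, S.; and Novikoff, A. 1963. Generalized convex inequalities. *Pacific Journal of Mathematics*, 13(4): 1251–1279.
- Mykland, P. A. 2000. Conservative delta hedging. *Annals of Applied Probability*, 10(2): 664–683.
- Rogers, L. C. G.; and Shi, Z. 1995. The value of an Asian option. *Journal of Applied Probability*, 32(4): 1077–1088.
- Stebegg, F. 2014. Model-independent pricing of Asian options via optimal martingale transport. arXiv:1412.1429.
- Stolyarov, D.; Vasyunin, V.; Zatitskiy, P.; and Zlotnikov, I. 2021. Sharp moment estimates for martingales with uniformly bounded square functions. arXiv:2102.11568.
- Xue, S.; Du, Y.; and Xu, L. 2023. Tighter robust upper bounds for options via no-regret learning. In *Proceedings of the AAAI Conference on Artificial Intelligence*, 37.
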